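# ODIN: A Network-Oblivious Decentralized Inexact Newton Algorithm, Order-Optimal When $\log\chi=O(\sqrt\kappa)$

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We study consensus optimization of $\mu$-strongly convex, $L$-smooth, twice differentiable losses over a fixed, connected, undirected network. Let $\kappa=L/\mu$, and let $\chi$ be the inverse spectral gap. The convergence theorem of the decentralized inexact Newton (DIN) algorithm covers only the Newton direction, has a rate constant $O(1/\kappa)$, and needs a penalty tuned to the graph. Accelerated methods reach accuracy $\varepsilon$ in the optimal $O(\sqrt{\kappa\chi}\log(1/\varepsilon))$ rounds, but take $\chi$ as an input. We propose ODIN, in which devices know $\mu$, $L$ and their neighbors' degrees, and share a random string. No global network quantity is given or estimated, and each device broadcasts one model-sized vector per round. ODIN computes either a fixed Newton direction or the optimal model, in mean square, in
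$$O\Big(\sqrt{\kappa\chi}\,\Big(1+\frac{\log^2\chi}{\kappa}\Big)\log\frac1\varepsilon\Big)$$
rounds. This is the optimal order whenever $\log\chi=O(\sqrt\kappa)$. We prove that this range cannot be enlarged, beyond constants, by any linear method whose coefficients are chosen without seeing the graph.

**INDEX TERMS** Decentralized optimization, inexact Newton methods, network-independent parameters, acceleration, lower bounds.

## I. INTRODUCTION

Sensor fields, vehicle fleets and federated learning systems often have to fit one model to data that remain on the devices. Without a server, the main cost is the number of exchanges between neighbors. It depends on the condition number $\kappa$ of the losses and on the inverse spectral gap $\chi$ of the network.

These two numbers are not equally accessible. In regularized logistic regression with bounded features, a bound on $\kappa$ is known before deployment. The value of $\chi$ depends on the whole topology, and a device cannot infer it from its own neighborhood.

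Ghalkha et al. [1] introduced DIN, which learns the Newton direction with one local linear solve and one broadcast per round. Their Theorem 1 states that a primal-dual error for the current Newton subproblem contracts by a factor $1/(1+\zeta)$. This leaves three gaps.

- The geometric mean of the first and third terms in [1, Eq. (30)] shows that $\zeta=O(1/\kappa)$ for every penalty $\rho$.
- The analysis requires $1/(2\delta_{\min})\le\rho\le1/\sigma_{\max}(A)$, where $\delta_{\min}$ is the minimum degree and $A$ is the incidence matrix. Both endpoints are global quantities, and the interval is empty on a star with five or more nodes.
- Convergence of the model is left open.

We address all three with a modified algorithm.

### A. RELATED WORKS

#### 1) FIRST-ORDER METHODS

Scaman et al. [2, Corollary 2] proved that black-box procedures using gradients and conjugate gradients need $\Omega(\sqrt{\kappa\chi}\log(1/\varepsilon))$ rounds, in the worst case over gossip matrices and for large $\kappa$. This is what we call the optimal order. It is attained by their dual methods, by the primal-dual methods of [3], and by optimal gradient tracking [4]. All of these set their momentum or gossip length from $\chi$. Recent accelerated splitting methods likewise take the smallest positive eigenvalue of the constraint as a parameter [5].

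NIDS [6] has network-independent step sizes and needs $O((\kappa+\chi)\log(1/\varepsilon))$ rounds. The line-search method of [7] also dispenses with $\mu$ and $L$, but is not accelerated.

#### 2) SECOND-ORDER METHODS

Network Newton [8] solves a penalized problem. Newton Tracking [9] converges to the exact model at a non-accelerated linear rate. The direction update of DIN is a form of decentralized ADMM, whose linear convergence was established in [10]. A $\sqrt\kappa$ dependence for ADMM, with a penalty tuned to the network, appears in [11]. Decentralized cubic Newton methods [12] exchange Hessian information, which we exclude.

#### 3) RESTARTS AND SOURCES OF OUR TECHNIQUE

The closest existing approach is to restart an accelerated dual method on a universal schedule [13], [14]. This needs no knowledge of $\chi$, but its bound carries a logarithmic factor however large $\kappa$ is. Adaptive restarts [15] test global inner products or function values, which requires network-wide aggregation.

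Several of our ingredients are borrowed. The accelerated dual iteration is from [2], and the local stopping test is in the spirit of inexact Newton methods [16]. Resetting momentum at random times comes from randomized Hamiltonian Monte Carlo [17] and its optimization counterpart [18]. Damping by the square root of a stiffness operator is known as structural damping [19]. Gossip polynomials that do not use the spectral gap were studied in [20]. Our lower bound adapts the oblivious model of [21] and classical potential theory for matrix iterations [22].

The new step is to reset only the part of the momentum that varies across the graph at a given spatial scale, and to interleave all scales in one run.

**TABLE 1.** Round bounds, omitting constants and the factor $\log(1/\varepsilon)$.

| Method | Global network input | Bound |
|---|---|---|
| DIN [1], direction only | $\delta_{\min}$, $\sigma_{\max}(A)$ | no better than $\kappa$ |
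| Accelerated methods [2]–[4] | $\chi$ | $\sqrt{\kappa\chi}$ |
| NIDS [6] | none | $\kappa+\chi$ |
| Scheduled restarts [13], [14] on the dual | none | $\sqrt{\kappa\chi}$ times a logarithm |
| ODIN, in mean square | none | $\sqrt{\kappa\chi}\,(1+\log^2\chi/\kappa)$ |

### B. CONTRIBUTIONS AND OUTLINE

- We prove global linear convergence of ODIN in mean square, for the model and for a fixed Newton direction (Theorem 1). The rate has the optimal order when $\log\chi=O(\sqrt\kappa)$, which includes every connected graph with at most $e^{\sqrt\kappa}$ nodes. To our knowledge, no earlier method achieves this without knowing or estimating a global network quantity.
- For linear network-oblivious methods, we show that this range is sharp up to constants, and we characterize the overhead needed beyond it (Theorem 2 and Corollary 2).
- We show that DIN itself, from a common initial model and zero multipliers, generally does not converge to the optimal model (Proposition 1).

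ODIN needs $\mu$, $L$ and shared randomness, and its early iterations may take several local steps. Section II states the problem and Section III the algorithm. Section IV gives the upper bound, Section V the lower bound, and Section VI concludes. The main proofs are in Appendices A–E.

## II. SYSTEM MODEL AND PROBLEM FORMULATION

There are $N\ge2$ devices on a fixed, connected, undirected graph, and device $i$ has degree $\delta_i$. In each synchronous round, every device broadcasts one vector of $\mathbb R^d$ to its neighbors. Device $i$ holds a twice differentiable loss with
$$\mu I\preceq\nabla^2f_i(x)\preceq LI\quad\text{for all }x,\qquad \mu>0,\quad\kappa=L/\mu.\tag{1}$$
The learning problem is
$$\text{(P1)}\qquad x^\star=\arg\min_{x\in\mathbb R^d}\sum_{i=1}^Nf_i(x).$$

The direction problem of [1], for given local Hessians $H_i$, gradients $g_i$ and regularizers $\alpha_i$, is
$$\text{(P2)}\qquad \boldsymbol d^\star=\arg\min_{\boldsymbol d}\sum_{i=1}^N\Big(\tfrac12\boldsymbol d^T(H_i+\alpha_iI)\boldsymbol d-g_i^T\boldsymbol d\Big).$$
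It is the quadratic case of (P1), with $\mu$ and $L$ bounding the matrices $H_i+\alpha_iI$. We therefore treat both problems at once.

A gossip matrix $\tilde W$ is symmetric, is supported on the edges and the diagonal, satisfies $0\preceq\tilde W\preceq I$, and has the constant vectors as its kernel. We write $1/\chi$ for its smallest positive eigenvalue. Theorem 1 holds for any such matrix. Our default is the Metropolis choice
$$\tilde W_{il}=-\frac1{2\max\{\delta_i,\delta_l\}}\ \text{ for each edge }(i,l),\qquad \tilde W_{ii}=-\sum_{l\ne i}\tilde W_{il}.\tag{2}$$
Its largest eigenvalue lies in $[1/2,1]$, so $\chi$ is within a factor of two of its condition number. It dominates the graph Laplacian divided by $2N$. The smallest positive Laplacian eigenvalue is at least $4/N^2$ [23], so $\chi\le N^3$.

We stack local variables as $\mathbf x=(x_1,\dots,x_N)$ and set
$$F(\mathbf x)=\sum_if_i(x_i),\qquad W=\tilde W\otimes I_d,\qquad \mathbf x^\star=(x^\star,\dots,x^\star),\qquad\lambda^\star=-\nabla F(\mathbf x^\star).$$
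The range $\mathcal R$ of $W$ consists of the stacked vectors whose blocks sum to zero. Thus $\lambda^\star\in\mathcal R$ and $\mathbf x^\star\perp\mathcal R$. We write $W^\dagger$ for the pseudoinverse.

## III. PROPOSED ALGORITHM

We first explain why DIN has to be changed. Let $D$, $L_-$ and $L_+$ be the extended degree, Laplacian and signless Laplacian matrices, and let $\Gamma=\operatorname{diag}(\alpha_iI)$. With derivatives evaluated at the local models, DIN reads
$$\begin{aligned}
(\nabla^2F(\mathbf x^k)+\Gamma+2\rho D)\boldsymbol d^k&=\nabla F(\mathbf x^k)-\lambda^{k-1}+\rho L_+\boldsymbol d^{k-1},\\
\lambda^k&=\lambda^{k-1}+\rho L_-\boldsymbol d^k,\\
\mathbf x^{k+1}&=\mathbf x^k-\boldsymbol d^k.
\end{aligned}\tag{3}$$

**Proposition 1:** Assume (1), and start (3) from a common model with $\lambda^{-1}=0$. If $\mathbf x^k\to\mathbf x^\star$, then $\nabla f_i(x^\star)=0$ for every $i$.

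*Proof:* The last two updates give $\lambda^{k-1}=-\rho L_-\mathbf x^k$ for all $k$. Hence $\mathbf x^k\to\mathbf x^\star$ implies $\lambda^k\to0$ and $\boldsymbol d^k\to0$. The first equation then yields $\nabla F(\mathbf x^\star)=0$. ∎

ODIN therefore attaches the multiplier to disagreement between models. Each device takes a Newton step on its local Lagrangian. The multiplier moves with an undamped momentum $v$, and occasional filters supply the damping.

**Filters.** For a level $j\ge1$, put $n=2^j$ and let $Q_j$ be the Fejér polynomial of degree $n-1$:
$$Q_j(\sin^2\theta)=\frac{\sin^2(n\theta)}{n^2\sin^2\theta}.\tag{4}$$
The devices compute $Q_j(W)v=u_n/n^2$ in $n-1$ rounds from
$$u_0=0,\qquad u_1=v,\qquad u_{m+1}=2(I-2W)u_m-u_{m-1}+2v.\tag{5}$$
Indeed, $\sin^2(m\theta)/\sin^2\theta$ satisfies the corresponding scalar recurrence.

**Schedule.** Fix nondecreasing integers $\Psi_1,\Psi_2,\dots$ with
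$$\Psi_1\ge16\sqrt\kappa,\qquad\sum_{j\ge1}\frac1{\Psi_j}\le1.\tag{6}$$
Our default, for which an integral bounds the sum by $\pi/8$, is
$$\Psi_j=\big\lceil16\sqrt\kappa+j^2/\sqrt\kappa\big\rceil.\tag{7}$$
Let $T_j=2^j\Psi_j$. For $m\ge1$, the $m$th *block* of level $j$ consists of iterations $mT_j,\dots,(m+1)T_j-1$. One iteration of each block is chosen uniformly at random for a level-$j$ filter. The choices are mutually independent, independent of the graph and the data, and common to all devices. They can be fixed before deployment.

---

**Algorithm 1** Oblivious Decentralized Inexact Newton (ODIN)

**Input:** $\mu$, $L$, the schedule, and row $i$ of $\tilde W$ at device $i$.

**Initialization:** arbitrary $x_i^0$, and $\lambda_i^0=v_i^0=0$.

For $k=0,1,\dots$, all devices do the following in parallel.

1. Set $z_i=\lambda_i^k+v_i^k$ and $b_i=\nabla f_i(x_i^k)+z_i$. Take the Newton step
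$$x_i^{k+1}=x_i^k-\nabla^2f_i(x_i^k)^{-1}b_i.$$
2. If necessary, refine $x_i^{k+1}$ locally until
$$\|\nabla f_i(x_i^{k+1})+z_i\|\le\|b_i\|/(9\kappa).\tag{8}$$
3. Broadcast $x_i^{k+1}$, and set
$$v_i=v_i^k+\frac\mu2\sum_l\tilde W_{il}x_l^{k+1},\qquad\lambda_i^{k+1}=\lambda_i^k+v_i.$$
4. For each level $j$ scheduled at $k$, replace $v$ by $Q_j(W)v$ using (5). Call the result $v^{k+1}$.

---

Step 2 may use any fixed deterministic rule, and it needs no communication. For example, a gradient step of size $1/L$ on $f_i+\langle z_i,\cdot\rangle$ multiplies the residual norm by at most $1-1/\kappa$.

The following heuristic explains the schedule and is not used in the proofs. On an eigenvector of $W$ with eigenvalue $w$, level $j$ removes about a fraction $\min\{1,4^jw\}$ of the momentum, once every $2^j\sqrt\kappa$ iterations. Summing over $j$ gives damping of order $\sqrt{w/\kappa}$, which is what a method tuned to $w$ would use. Each level occupies only a fraction $1/\sqrt\kappa$ of the rounds, so about $\sqrt\kappa$ levels fit into one run.

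## IV. CONVERGENCE ANALYSIS

Throughout this section, (1) and (6) hold. The iterates satisfy $\lambda^k,v^k\in\mathcal R$. Define the dual gap
$$P(\lambda)=F(\mathbf x^\star)-\min_{\mathbf x}\{F(\mathbf x)+\langle\lambda,\mathbf x\rangle\},$$
and let $\hat{\mathbf x}(\lambda)$ be the minimizer. By the duality between smoothness and strong convexity [24, Proposition 12.60], $P$ is $(1/L)$-strongly convex and $(1/\mu)$-smooth, with $\nabla P=-\hat{\mathbf x}$. Since $P(\lambda^\star)=0$ and $\nabla P(\lambda^\star)\perp\mathcal R$,
$$\frac{\|\lambda-\lambda^\star\|^2}{2L}\le P(\lambda)\le\frac{\|\lambda-\lambda^\star\|^2}{2\mu}\qquad(\lambda\in\mathcal R).\tag{9}$$

For a state $(\mathbf x,\lambda,v)$, put $s=\nabla F(\mathbf x)+\lambda$ and
$$K=\frac{\langle v,W^\dagger v\rangle}\mu,\qquad V=P(\lambda)+K+\frac{\|s\|^2}{8L},\qquad C=\frac2\mu\langle\lambda-\lambda^\star,W^\dagger v\rangle.$$
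The energy $V$ is our primal-dual error, and $K$ is its kinetic part. Cauchy–Schwarz and (9) give
$$|C|\le\sqrt{8\kappa\chi\,P(\lambda)K}\le\sqrt{2\kappa\chi}\,V.\tag{10}$$

The first lemma bounds the energy by its kinetic part, up to terms that telescope.

**Lemma 1:** Let a superscript $+$ denote values after Steps 1–3. Then $V^+\le V$, and
$$V^+\le K+2K^++(C-C^+)+(V-V^+).\tag{11}$$

*Proof:* See Appendix A. ∎

The level that matches the graph is
$$J=J(\chi)=\lceil\log_4(2\chi)\rceil,\qquad\text{so that}\quad 2\chi\le4^J<8\chi.$$
It appears only in the analysis.

**Lemma 2:** A level-$j$ filter lowers $K$ and $V$ by the same amount $\Delta\ge0$. It changes $C$ by at most
$$\sqrt{8\kappa\,\beta_jV\Delta},\qquad\beta_j=\min\{4^j/3,\chi\},$$
in absolute value. If $j=J$, then $\Delta\ge3K/4$. Here $K$ and $V$ are taken before the filter.

*Proof:* See Appendix B. ∎

Write $T=T_J$. Call a block of level $J$ *quiet* if it contains at most two filters of levels above $J$.

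**Lemma 3:** Condition on all filter times of levels other than $J$, and on the level-$J$ times before block $m\ge1$. If that block is quiet, the conditional expectation of $V^{(m+1)T}$ is at most $\frac78V^{mT}$.

*Proof:* See Appendix C. ∎

**Theorem 1:** Assume (1) and (6), and define
$$\zeta=\frac1{34\sqrt\chi\,\Psi_{J(\chi)}},\qquad R^2=\frac{\|\nabla F(\mathbf x^\star)\|^2+\|\nabla F(\mathbf x^0)\|^2}{\mu^2}.$$
On every connected graph, Algorithm 1 has the following properties.

1. For every realization of the schedule, $V^k$ is nonincreasing and the first $k$ iterations use at most $2k$ rounds.
2. For all $k\ge0$,
$$\mathbb E\,V^k\le\tfrac54e^{-\zeta k}V^0,\qquad\mathbb E\|\mathbf x^k-\mathbf x^\star\|^2\le7\kappa R^2e^{-\zeta k}.\tag{12}$$
3. For quadratic losses, Step 2 is never needed. If the Hessians are continuous, then almost surely it is needed only finitely often.

*Proof:* See Appendix D. ∎

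**Corollary 1:** Assume (1), use the weights (7), and let $0<\varepsilon\le R$. Then $\mathbb E\|\mathbf x^k-\mathbf x^\star\|^2\le\varepsilon^2$ after
$$O\Big(\sqrt{\kappa\chi}\,\Big(1+\frac{\log^2\chi}\kappa\Big)\log\frac{7\kappa R^2}{\varepsilon^2}\Big)$$
rounds, with an absolute implied constant. The same bound holds for the Newton direction $\boldsymbol d^\star$ of (P2), with one local linear solve per iteration.

*Proof:* Substitute (7) and $J\le\log_4(8\chi)$ in Theorem 1. ∎

For $\log\chi=O(\sqrt\kappa)$, the constant $\zeta$ has order $1/\sqrt{\kappa\chi}$, matching the lower bound of [2]. With the matrix (2), this covers all graphs with $N\le e^{\sqrt\kappa}$, since $\chi\le N^3$.

## V. LIMITS OF NETWORK-OBLIVIOUS METHODS

The first condition in (6) reflects the lower bound of [2]. We now show that the second is also necessary, up to a constant. It suffices to consider the scalar losses
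$$f_i(x)=\tfrac\mu2(x-g_i)^2\tag{13}$$
on regular graphs, with the matrix (2) and zero initialization.

**Definition 1:** A method is *linear and network-oblivious* if its output on (13) after $t$ rounds is $\mathbf x^{(t)}=p_t(\tilde W)g$, where $p_t$ is a random real polynomial of degree at most $t$. The law of $p_t$ may depend on $\mu$, $L$, $N$ and the degree. It may not depend on $g$ or on any other feature of the graph.

The class contains ODIN. It also contains DIN, NIDS, gradient tracking and restarted accelerated methods, under any parameter schedule chosen from the permitted information. Memory and message size are unrestricted. Methods that adapt their coefficients to observed values, for example by estimating the spectrum, lie outside the class, and the next theorem says nothing about them.

**Theorem 2:** Let $j_0\ge3$ and $\Phi_3,\dots,\Phi_{j_0}>0$. Suppose that, for some constant $B$, a linear network-oblivious method satisfies
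$$\mathbb E\|\mathbf x^{(t)}-\mathbf x^\star\|^2\le B\|g\|^2\exp\Big(-\frac t{\sqrt\chi\,\Phi_{J(\chi)}}\Big)\tag{14}$$
on (13), for all $t$, all $g$, and all connected regular graphs with $3\le J(\chi)\le j_0$. Then
$$\sum_{j=3}^{j_0}\frac1{\Phi_j}\le30.$$

*Proof:* See Appendix E. ∎

**Corollary 2:** Fix $\mu$ and $L$, and consider linear network-oblivious methods.

1. If (14) holds with $\Phi_j=c\sqrt\kappa$, then $j_0\le2+30c\sqrt\kappa$. Thus one method can have the optimal order for all $\chi\le\chi_0$ only if $\log\chi_0=O(\sqrt\kappa)$.
2. Let $\psi_j>0$ be nondecreasing. There are a method and a constant $c$ satisfying (14) for every $j_0$, with $\Phi_j=c(\sqrt\kappa+\psi_j)$, if and only if $\sum_j1/\psi_j<\infty$.

*Proof:* The first claim is immediate. For the second, Theorem 2 forces $\sum_j1/(\sqrt\kappa+\psi_j)<\infty$. Then $\psi_j\to\infty$, and hence $\sum_j1/\psi_j<\infty$.

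Conversely, $\Psi_j=\lceil16\sqrt\kappa+\psi_j\sum_l1/\psi_l\rceil$ satisfies (6). Let ODIN output $\mathbf x^{\lfloor t/2\rfloor}$ after $t$ rounds. On (13) we have $R^2\le2\|g\|^2$, so Theorem 1 gives (14) with $\Phi_j=68\Psi_j$. ∎

## VI. CONCLUSION

For smooth, strongly convex losses with known $\mu$ and $L$, ODIN converges linearly in mean square to the optimal model, or to a fixed Newton direction, without any global network parameter. Its round complexity has the optimal order when $\log\chi=O(\sqrt\kappa)$. Among linear network-oblivious methods, this range is the largest possible up to constants.

The results are theoretical, and the constants have not been optimized. We do not know whether a deterministic schedule can cover the same range. Time-varying graphs also remain open.

## APPENDICES

### A. PROOF OF LEMMA 1

Put
$$z=\lambda+v,\qquad h=\tfrac\mu2W\mathbf x^+,\qquad r=\nabla F(\mathbf x^+)+z,\qquad e=\mathbf x^+-\hat{\mathbf x}(z).$$
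Then $v^+=v+h$, $\lambda^+=z+h$ and $s^+=r+h$. Let $\omega=(\|s\|^2+\|v\|^2)/(16L)$.

Test (8) gives $\|r\|\le\|s+v\|/(9\kappa)$, and strong convexity gives $\|e\|\le\|r\|/\mu$. Therefore
$$L\|e\|^2\le\frac{\kappa^2\|r\|^2}L\le\frac{32}{81}\omega\le\frac25\omega,\qquad\frac{\|s^+\|^2}{8L}\le\frac\omega{10}+\frac{\|h\|^2}{4L}.\tag{15}$$
Since $v\in\mathcal R$ and $W^2\preceq W$,
$$K^+=K+\langle v,\mathbf x^+\rangle+\tfrac12\langle h,\mathbf x^+\rangle,\qquad\tfrac12\langle h,\mathbf x^+\rangle\ge\|h\|^2/\mu.\tag{16}$$

We have $\nabla P(z)=e-\mathbf x^+$. Smoothness of $P$ and (16) give
$$P(\lambda^+)\le P(z)-\tfrac12\langle h,\mathbf x^+\rangle+\langle e,h\rangle-\frac{\|h\|^2}{2\mu}.$$
For any $\xi$, strong convexity of $P$ gives
$$P(z)\le P(\xi)-\langle z-\xi,\mathbf x^+\rangle+\langle e,z-\xi\rangle-\frac{\|z-\xi\|^2}{2L}.$$
Add these two inequalities, and apply $\langle e,a\rangle\le L\|e\|^2+\|a\|^2/(4L)$ with $a=h$ and with $a=z-\xi$. Using $\mu\le L$ and (15), we obtain
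$$V^+-K^++\tfrac12\langle h,\mathbf x^+\rangle+\langle z-\xi,\mathbf x^+\rangle\le P(\xi)+\omega-\frac{\|z-\xi\|^2}{4L}.\tag{17}$$

With $\xi=\lambda$, (16) and (17) yield
$$V^+\le V+\omega-\frac{\|s\|^2}{8L}-\frac{\|v\|^2}{4L}\le V-\omega.\tag{18}$$
This proves monotonicity.

Next, $\lambda^+=\lambda+v^+$ and (16) give
$$\begin{aligned}
C^+-C&=2K^++\langle\lambda-\lambda^\star,\mathbf x^+\rangle\\
&=K^++K+\tfrac12\langle h,\mathbf x^+\rangle+\langle z-\lambda^\star,\mathbf x^+\rangle.
\end{aligned}$$
By (17) with $\xi=\lambda^\star$, the last two terms sum to at most $K^+-V^++\omega$. Since $\omega\le V-V^+$ by (18), this proves (11).

### B. PROOF OF LEMMA 2

Let $n=2^j$ and $w=\sin^2\theta\in(0,1]$. Besides (4), we have
$$Q_j(w)=\frac1{n^2}\sum_{a,b=0}^{n-1}\cos\big(2(a-b)\theta\big).$$
Also, $1-\cos(2m\theta)\le2m^2w$ for integers $m$, and $\sum_{a,b}(a-b)^2=n^2(n^2-1)/6$. Hence
$$0\le Q_j(w)\le\min\Big\{1,\frac1{4^jw}\Big\},\qquad1-Q_j(w)\le\frac{4^jw}3.\tag{19}$$

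Write $Q=Q_j(W)$ and $M=(I-Q)W^\dagger$. By (19), $0\preceq M\preceq\beta_jI$. The filter leaves $\mathbf x$ and $\lambda$ unchanged, so $K$ and $V$ both fall by $\Delta$, where
$$\mu\Delta=\langle v,(I-Q^2)W^\dagger v\rangle\ge\langle v,Mv\rangle\ge0.$$
By Cauchy–Schwarz for the form $M$ and by (9), the change of $C$ has absolute value
$$\frac2\mu|\langle\lambda-\lambda^\star,Mv\rangle|\le\frac2\mu\sqrt{2L\beta_jV}\sqrt{\mu\Delta}=\sqrt{8\kappa\beta_jV\Delta}.$$

If $j=J$, then (19) gives $0\preceq Q\preceq\frac12I$ on $\mathcal R$. At most a quarter of $K$ therefore remains.

### C. PROOF OF LEMMA 3

Under the conditioning, the state at the start of the block is fixed. Define a *reference run* from that state by executing the block without its level-$J$ filter. This run is deterministic. Let $V_t,K_t,C_t$ be its values after $t$ iterations, and let $\bar V,\bar K$ be the averages over $t=1,\dots,T$. By Lemmas 1 and 2, the energy never exceeds $V_0=V^{mT}$.

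*Step 1: the other levels change $C$ only slightly.* For $j<J$, the block contains at most $T/T_j+2\le3T/T_j$ filters of level $j$. It contains at most two filters of higher level. Put $\tau=2^J\sqrt\kappa$, so that $2\le\tau\le T/16$. Since $T_j\ge16\cdot2^j\sqrt\kappa$, the filters of the reference run satisfy
$$\kappa\sum_{\text{filters}}\beta_j\le\kappa\sum_{j<J}\frac{T4^j}{T_j}+2\kappa\chi\le\frac{T\tau}{16}+\tau^2\le2\Big(\frac T{16}\Big)^2.$$
Their energy decreases sum to at most $V_0$. Let $\gamma_t$ be the total increment of $C$ caused by filters in the passage from $t$ to $t+1$. Lemma 2 and Cauchy–Schwarz give
$$\sum_{t=0}^{T-1}|\gamma_t|\le V_0\Big(8\kappa\sum_{\text{filters}}\beta_j\Big)^{1/2}\le\frac T4V_0.\tag{20}$$

*Step 2: the average energy is controlled by its kinetic part.* Let $\Delta_t$ be the total energy removed by filters in the same passage. In (11), substitute
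$$V^+=V_{t+1}+\Delta_t,\qquad K^+=K_{t+1}+\Delta_t,\qquad C^+=C_{t+1}-\gamma_t.$$
The terms $\Delta_t$ cancel, leaving
$$V_{t+1}\le K_t+2K_{t+1}+(C_t-C_{t+1})+\gamma_t+(V_t-V_{t+1}).$$
Sum over $t=0,\dots,T-1$. We have $K_0+V_0\le\tau V_0$, and (10) gives $|C_0|+|C_T|\le2\tau V_0$. With (20), this yields
$$\bar V\le3\bar K+\Big(\frac{3\tau}T+\frac14\Big)V_0\le3\bar K+\frac12V_0.\tag{21}$$

*Step 3: the level-$J$ filter.* Filters commute, so we may apply this one last in its iteration. Suppose it falls in the $t$th iteration of the block. The actual run agrees with the reference run until that moment. By Lemma 2, its energy immediately afterwards is at most $V_t-\frac34K_t$, and it cannot increase later.

Since $t$ is uniform on $\{1,\dots,T\}$, (21) bounds the expected final energy by
$$\bar V-\tfrac34\bar K\le\tfrac34\bar V+\tfrac18V_0\le\tfrac78V_0.$$

### D. PROOF OF THEOREM 1

*Part 1.* Monotonicity follows from Lemmas 1 and 2. The first block of level $j$ begins at iteration $T_j$, so the first $k$ iterations contain at most $k/T_j$ filters of that level. By (6), they use at most
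$$k+\sum_j\frac{2^jk}{T_j}=k+k\sum_j\frac1{\Psi_j}\le2k$$
rounds.

*Part 2.* Condition on all filter times of levels other than $J$. This determines which blocks are quiet. Let $\ell=\lfloor k/T\rfloor$. Since $\Psi_j$ is nondecreasing, the first $\ell T$ iterations contain at most
$$\sum_{j>J}\frac{\ell T}{T_j}\le\ell\sum_{j>J}2^{J-j}=\ell$$
filters of levels above $J$. Thus at most $\ell/3$ of the blocks $1,\dots,\ell-1$ fail to be quiet. The number of quiet blocks completed before iteration $k$ is therefore at least
$$\frac{2\ell}3-1\ge\frac{2k}{3T}-\frac53.$$
Apply Lemma 3 to these blocks and monotonicity elsewhere. Removing the conditioning gives
$$\mathbb E\,V^k\le(7/8)^{2k/(3T)-5/3}\,V^0\le\tfrac54e^{-k/(12T)}V^0.$$
Since $12T\le12\sqrt{8\chi}\,\Psi_J\le1/\zeta$, the first bound in (12) follows.

For the second bound, strong convexity and (9) give
$$\mu\|\mathbf x^k-\mathbf x^\star\|\le\|s^k-(\lambda^k-\lambda^\star)\|\le\|s^k\|+\sqrt{2LP(\lambda^k)}\le\sqrt{10LV^k}.\tag{22}$$
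Moreover,
$$V^0\le\frac{\|\lambda^\star\|^2}{2\mu}+\frac{\|\nabla F(\mathbf x^0)\|^2}{8L}\le\frac{\mu R^2}2.$$
Together these give $\mathbb E\|\mathbf x^k-\mathbf x^\star\|^2\le\frac{25}4\kappa R^2e^{-\zeta k}$.

*Part 3.* The Newton step has length at most $\|b_i\|/\mu$. Its residual is at most $\eta_i\|b_i\|/\mu$, where $\eta_i$ is the supremum of $\|\nabla^2f_i(y)-\nabla^2f_i(x_i^k)\|$ over the points $y$ of the step. For quadratics, $\eta_i=0$.

In general, monotonicity and (12) imply $V^k\to0$ almost surely. Then $x_i^k\to x^\star$ by (22). Also $b_i=s_i^k+v_i^k\to0$, because $\|s^k\|^2\le8LV^k$ and $\|v^k\|^2\le\mu V^k$. Continuity of the Hessians gives $\eta_i\to0$, so the Newton step eventually satisfies (8).

### E. PROOF OF THEOREM 2

Put $a=1/8$ and $b=2\cdot4^{-j_0}$. The intervals $I_j=[2\cdot4^{-j},8\cdot4^{-j})$, for $3\le j\le j_0$, partition $[b,a)$. On $I_j$ we have $J(1/w)=j$, and we define $r(w)=\sqrt w/(2\Phi_j)$.

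*Step 1: graphs with equal size and degree.* Let $n$ be even, and let $m$ be an integer with $w=m/(n-1)\in[b,a)$. Take two complete graphs on $n$ vertices. Delete $m$ disjoint perfect matchings from each, and add $m$ disjoint perfect matchings between them. The result is $(n-1)$-regular on $2n$ vertices, and $\tilde W$ is its Laplacian divided by $2(n-1)$.

The vector equal to $+1$ on one half and $-1$ on the other has Laplacian eigenvalue $2m$. On vectors that sum to zero on each half, the Rayleigh quotient is at least $n-2m\ge2m$. The graph is therefore connected, with $\chi=1/w$.

For fixed $n$ and $t$, the law of $p_t$ does not depend on $m$. Taking $g$ to be the sign vector, and then the all-ones vector, (14) gives
$$\mathbb E\,p_t(w)^2\le Be^{-2tr(w)},\qquad\mathbb E\,(p_t(0)-1)^2\le Be^{-2tr(w)}\tag{23}$$
at every grid point $w=m/(n-1)$ in $[b,a)$.

*Step 2: from the grid to the interval.* Fix $t$. For large $n$, interpolation and (23) show that the coefficients of $p_t$ have finite second moments. Hence $q_n(w)=\mathbb E\,p_t(w)^2$ is a polynomial of degree at most $2t$, with values in $[0,B]$ on the grid.

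Interpolate it at $2t+1$ grid points whose separation is bounded below independently of $n$. This bounds $|q_n'|$ on $[b,a]$ uniformly in $n$. On each $I_j$, the function $e^{-2tr}$ is uniformly continuous and bounded away from zero. We can therefore choose $n=n(t)$ so large that
$$\mathbb E\,p_t(w)^2\le2Be^{-2tr(w)}\quad\text{for all }w\in[b,a).\tag{24}$$

*Step 3: the Poisson inequality.* Define
$$w(z)=\frac{a+b}2-\frac{a-b}4\Big(z+\frac1z\Big),\qquad z_0=\frac{\sqrt a-\sqrt b}{\sqrt a+\sqrt b}.$$
Then $w(z_0)=0$, and $w$ maps the unit circle onto $[b,a]$. The Poisson kernel at $z_0$ equals $\sqrt{ab}/w(e^{i\theta})$. It induces the probability measure
$$d\nu(w)=\frac{\sqrt{ab}\,dw}{\pi w\sqrt{(w-b)(a-w)}}\ \ge\ \frac{\sqrt b\,dw}{\pi w^{3/2}}.\tag{25}$$
If $p$ has degree at most $t$, then $z^tp(w(z))$ is a polynomial in $z$, so its log-modulus is subharmonic. Hence
$$\log|p(0)|\le t\log(1/z_0)+\int\log|p|\,d\nu.\tag{26}$$

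*Step 4: choosing a realization.* For large $t$, the second bound in (23) gives $|p_t(0)|\ge1/2$ with probability at least $1/2$. By (24) and Markov's inequality, $\int p_t^2e^{2tr}d\nu\le8B$ with probability at least $3/4$. Choose a realization with both properties. Jensen's inequality and (26) yield
$$-\log2\le t\log(1/z_0)+\tfrac12\log(8B)-t\int r\,d\nu.$$
Dividing by $t$ and letting $t\to\infty$ gives $\int r\,d\nu\le\log(1/z_0)$.

By (25), the left side is at least $\frac{\sqrt b\,\log2}\pi\sum_{j=3}^{j_0}1/\Phi_j$. Since $\sqrt{b/a}\le1/2$, convexity of $y\mapsto\log\frac{1+y}{1-y}$ on $[0,1/2]$ bounds the right side by $2\log3\,\sqrt{b/a}$. Therefore
$$\sum_{j=3}^{j_0}\frac1{\Phi_j}\le\frac{2\pi\sqrt8\,\log3}{\log2}<30.$$
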